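# THREE BINARY LEARNING AUTOMATA NEED LOGARITHMIC STEPS UNDER EVERY CONTINUOUS MEMORYLESS REINFORCEMENT SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far the binary coded optimization algorithm of Najim, Poznyak and Ikonen can be improved by changing its reinforcement scheme. Each of $N$ automata selects one bit. It may use an arbitrary continuous, time-invariant function of its own probability, its own action and the common normalized response. The correction factors $\gamma_n$ are deterministic and decrease to zero. We ask for a scheme whose loss vanishes almost surely for every function with a single minimizer and every conditionally centered noise of bounded variance. For $N\le2$, such a scheme exists if and only if $\sum\gamma_n=\infty$. For $N\ge3$, it exists if and only if $\limsup\gamma_n\log n>0$. In particular, the convergence theorem announced for $\gamma_n=\gamma/(n+a)$ fails for $N\ge3$, and no scheme in this class repairs it.

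**Keywords:** global optimization; learning automata; lower bounds; reinforcement schemes; stochastic approximation

## 1. INTRODUCTION

A team of learning automata can search a set of $2^N$ points by adjusting only $N$ probabilities. The difficulty is coordination, since each automaton is also penalized for the errors of the others.

For particular schemes this difficulty is well understood. Reward-inaction teams are attracted by local optima (Sastry *et al.*, 1994), and so is population-based incremental learning (González *et al.*, 2000). Li *et al.* (2026) recently exhibited trapping regions for independent softmax gradient learners with a common reward and steps of order $1/n$. In the other direction, Thathachar and Phansalkar (1995) added random perturbations to a gradient scheme and obtained global optimization through a Langevin limit.

Najim *et al.* (2002) proposed another remedy. Their environment subtracts the smallest empirical value of the function from the response. In the limit, the response vanishes at the global optimum and nowhere else, so a local optimum cannot be mistaken for the global one. They announced, with the proof omitted, that a Bush-Mosteller team with $\gamma_n=\gamma/(n+a)$ then converges to the global optimum for every $N$. This raises the question of whether *any* reinforcement scheme can exploit such a response.

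In this paper the question is answered for all continuous, time-invariant, memoryless schemes. No linearity, monotonicity or symmetry is assumed, and the automata may use different rules. For $N\ge3$, each scheme has a function and a set of initial probabilities from which it needs time exponential in the inverse step, even with the exact limiting response (Theorem 1). Together with matching constructions, this characterizes the decreasing step sequences that permit global optimization (Theorem 2). To our knowledge, neither result was known.

Several ideas have precedents. Hart and Mas-Colell (2003) excluded a whole class of uncoupled dynamics by comparing their behavior in different games. Their obstruction concerns Nash equilibria under conflicting payoffs, whereas here the payoff is common and its optimal value is known. The first step of our proof derives an unbiasedness property like that of Börgers *et al.* (2004). Logarithmic thresholds are familiar from annealing (Hajek, 1988), and it is classical that steps $o(1/\log n)$ force an algorithm to follow its mean field (Benaïm, 1999). The new points are that every scheme has an obstruction, and that at the threshold a single scheme overcomes the obstructions of all functions.

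Section 2 defines the schemes, and Section 3 states the optimization problem and two lemmas. Section 4 contains the theorems and their proofs. An example and conclusions follow.

## 2. STOCHASTIC LEARNING AUTOMATA

Let $\mathcal F_n$ be the history up to time $n$, and write $\mathbf E_n=\mathbf E\{\cdot\mid\mathcal F_{n-1}\}$. The team is described as follows.

(1) Automaton $k$ holds a probability $p_n^k$, with $p_1^k\in(0,1)$. Given $\mathcal F_{n-1}$, the actions $u_n^k\in\{0,1\}$ are independent, and $u_n^k=1$ with probability $p_n^k$. We write $P_p(u)$ for the probability of the string $u$ under the vector $p$.

(2) All automata receive the same response $\xi_n\in[0,1)$.

(3) The probabilities are updated by
$$p_{n+1}^k=p_n^k+\gamma_nT^k(p_n^k,u_n^k,\xi_n),\tag{1}$$
where the correction factors $\gamma_n\in(0,1)$ are deterministic and nonincreasing.

(4) Each $T^k$ is continuous on $(0,1)\times\{0,1\}\times[0,1)$ and satisfies $x+T^k(x,u,\xi)\in[0,1]$.

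A *scheme* is any collection $T=(T^1,\dots,T^N)$ as in item (4). Thus $|T^k|\le1$, and the probabilities remain in $(0,1)$. No regularity is required at $x=0$ or $x=1$. The Bush-Mosteller scheme is $T^k=u-x+\xi(1-2u)$.

Throughout, $\|\cdot\|$ is the maximum norm, and
$$v(x)=x(1-x),\qquad M=N+3.$$

## 3. OPTIMIZATION PROBLEM

We identify the points of the search space with their codes. Let $f:\{0,1\}^N\to\mathbb R$ have a single minimizer $\alpha$. The environment observes $y_n=f(u_n)+w_n$, where

- (**H1**) $\mathbf E\{w_n\mid\mathcal F_{n-1},u_n\}=0$;
- (**H2**) $\mathbf E\{w_n^2\mid\mathcal F_{n-1},u_n\}\le\sigma^2$ for some constant $\sigma$.

These are the assumptions of Najim *et al.* (2002), with the current action included in the conditioning so that the noise cannot imitate a change of $f$.

Let $s_n(u)$ be the average of the observations made at $u$ up to time $n$, with the convention $s_n(u)=0$ if there are none. The normalized response and the loss are
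$$\xi_n=\frac{[s_n(u_n)-\min s_{n-1}]_+}{1+\max_u[s_n(u)-\min s_{n-1}]_+},\qquad \Phi_n=\frac1n\sum_{t=1}^n\xi_t.\tag{2}$$
If $s_{n-1}=s_n=f$, then $\xi_n=\Delta(u_n)$, where
$$\Delta(u)=\frac{f(u)-\min f}{1+\max f-\min f}.$$
We call $\Delta(u_n)$ the *exact response*, and put $\Delta^*=\min_{u\ne\alpha}\Delta(u)$.

A *profile* is a function $D:\{0,1\}^N\to[0,1)$. Every profile with a single zero equals $\Delta$ for $f=D/(1-\max D)$.

Given $N$, $\{\gamma_n\}$ and $p_1$, a scheme is *consistent* if $\Phi_n\to0$ almost surely for every $f$ with a single minimizer and every noise satisfying (H1) and (H2).

**Lemma 1.** *Let $\zeta_n$ be martingale differences with $|\zeta_n|\le2$. For every $j\ge1$ and $\varepsilon>0$,*
$$\mathbf P\Big\{\sup_{n\ge j}\sum_{t=j}^n\gamma_t(\zeta_t-\varepsilon)\ge\varepsilon\Big\}\le e^{-\varepsilon^2/(2\gamma_j)}.$$

*Proof.* Put $\theta=\varepsilon/(2\gamma_j)$. For $t\ge j$, Hoeffding's lemma gives $\mathbf E_te^{\theta\gamma_t\zeta_t}\le e^{2\theta^2\gamma_t^2}\le e^{\theta\gamma_t\varepsilon}$. Apply the maximal inequality to the supermartingale $\exp\big(\theta\sum_{t=j}^n\gamma_t(\zeta_t-\varepsilon)\big)$. ∎

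Note that
$$\gamma_n\log n\to0\quad\Longrightarrow\quad\sum_ne^{-c/\gamma_n}<\infty\ \text{ for all }c>0.\tag{3}$$

The next lemma shows that damping near the boundary ensures enough exploration. Put $\bar\xi_n(u)=\mathbf E\{\xi_n\mid\mathcal F_{n-1},u_n=u\}$.

**Lemma 2.** *Assume (H1), (H2) and $|T^k(x,u,\xi)|\le2v(x)^M$ for all $k$. Then, almost surely, $\bar\xi_n(u)\to\Delta(u)$ for every $u$, and $\bar\xi_n(\alpha)=o\big(\min_kv(p_n^k)\big)$.*

*Proof.* In one step, $v=v(p_n^k)$ changes by at most $2v^M\le v/2$. By the mean value theorem, $v^{1-M}$ has bounded increments. Hence $v(p_n^k)\ge cn^{-1/(N+2)}$ for some $c>0$, and every string has probability at least $c^Nn^{-N/(N+2)}$.

Let $\chi_n(u)$ count the selections of $u$ up to time $n$. By Lévy's extension of the Borel-Cantelli lemma, $\chi_n(u)$ eventually exceeds a positive multiple of $n^{2/(N+2)}$. The martingale
$$\sum_{t\le n}\frac{w_t\mathbf 1\{u_t=u\}}{\chi_{t-1}(u)+1}$$
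is bounded in $L^2$, so Kronecker's lemma gives $s_n\to f$. Moreover,
$$\mathbf E\{\|s_n-s_{n-1}\|\mid\mathcal F_{n-1},u_n=u\}\le\frac{\sigma+|f(u)-s_{n-1}(u)|}{\chi_{n-1}(u)+1}=O(n^{-2/(N+2)}).$$
The first assertion follows because the response (2) is Lipschitz in $(s_{n-1},s_n)$. Eventually $\alpha$ minimizes $s_{n-1}$, and then $u_n=\alpha$ implies $\xi_n\le\|s_n-s_{n-1}\|$. This gives the second assertion. ∎

## 4. ASYMPTOTIC PROPERTIES

We first consider the exact response, so that estimation errors play no role.

**Theorem 1.** *Let $N\ge3$ and let $T$ be any scheme. There exist a function $f$ with a single minimizer $\alpha$, a string $\beta$ and a constant $c>0$, depending only on $T$, with the following property. Under the exact response, for all nonincreasing correction factors, all $p_1$ and all $n$,*
$$\mathbf P\big\{P_{p_t}(\alpha)\le1-c\ \text{ for all }t\le n\big\}\ \ge\ 1-\frac{\|p_1-\beta\|}{c}-3\sum_{t=1}^ne^{-c/\gamma_t}.\tag{4}$$

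*Proof.* Suppose that the conclusion fails for $T$. The mean field of a profile $D$ is
$$F_k(p)=\sum_uP_p(u)\,T^k(p^k,u^k,D(u)).$$
Consider a box $K\subset[0,1]^N$ obtained by constraining one, two or three coordinates. Each constraint has the form $p^k\le x_k$ or $p^k\ge x_k$, with $x_k\in(0,1)$. Call $K$ a *trap* for $D$ if

- for each constrained $k$, the component $F_k$ points strictly into $K$ on the whole face $K\cap\{p^k=x_k\}$, and
- $D$ vanishes at some vertex outside $K$.

The profile may have several zeros.

*Step 1: no profile has a trap.* Let $K$ be a trap, and let $\alpha\notin K$ be a zero of $D$. Add a small positive constant to $D$ at all strings other than $\alpha$. By continuity and compactness of the faces, $K$ remains a trap. Now $D=\Delta$ for some $f$ with single minimizer $\alpha$.

Relabel the actions so that all constraints read $p^k\le x_k$, and take $\beta=0$. Choose $\varepsilon>0$ such that, for each constrained $k$,
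$$3\varepsilon<x_k<1-\varepsilon,\qquad F_k\le-\varepsilon\ \text{ on }K\cap\{p^k\ge x_k-2\varepsilon\}.$$
Put $c=\varepsilon^2/2$. The right side of (4) is negative if $\gamma_1>c$ or $\|p_1\|>c$. We may therefore assume $\gamma_1\le\varepsilon$ and $p_1^k<x_k-2\varepsilon$ for each constrained $k$.

Suppose that the first exit from $K$ occurs at time $l+1\le n$, through coordinate $k$. Let $j$ be the smallest index such that $p_t^k\ge x_k-2\varepsilon$ for all $j\le t\le l+1$. Then $j\ge2$ and $p_j^k<x_k-\varepsilon$. With $\zeta_t=T^k(p_t^k,u_t^k,\xi_t)-F_k(p_t)$, we get
$$\varepsilon<p_{l+1}^k-p_j^k\le\sum_{t=j}^l\gamma_t(\zeta_t-\varepsilon).$$
By Lemma 1, summed over $j$ and $k$, the exit probability is at most $3\sum_{j\le n}e^{-c/\gamma_j}$. On $K$ we have $P_p(\alpha)\le1-\varepsilon$. Thus (4) holds, contrary to our supposition.

*Step 2: the form of the mean field.* For $D\equiv0$ and $p^k=x$,
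$$F_k=xT^k(x,1,0)+(1-x)T^k(x,0,0).$$
This must vanish for every $x$, since otherwise $\{p^k\le x\}$ or $\{p^k\ge x\}$ is a trap. Define
$$A_k(x,\xi)=T^k(x,0,\xi)-T^k(x,0,0),\qquad B_k(x,\xi)=T^k(x,1,0)-T^k(x,1,\xi).$$
Both vanish at $\xi=0$, and for every profile
$$F_k(p)=\sum_uP_p(u)\big[(1-u^k)A_k(p^k,D(u))-u^kB_k(p^k,D(u))\big].\tag{5}$$
If $A_k(x,a)<0$, then $\{p^k\le x\}$ is a trap for $D=a(1-u^k)$. Hence $A_k\ge0$.

Interchanging the labels 0 and 1 preserves our supposition and interchanges $A_k(x,\cdot)$ with $B_k(1-x,\cdot)$. Hence also $B_k\ge0$.

*Step 3: for every $k$ and $\theta\in(0,1)$, there are $x$ arbitrarily close to 1 with $B_k(x,\theta)>0$.* Otherwise $B_k(x,\theta)=0$ for all $x\ge1-c$, for some $c\in(0,1/2)$. Take $\alpha=0$, $\beta=(1,\dots,1)$ and $D=\theta\mathbf 1\{u\ne\alpha\}$.

By (5), the process $1-p_t^k$, stopped when it exceeds $c$, is a nonnegative supermartingale. It exceeds $c$ with probability at most $\|p_1-\beta\|/c$. Until it does, $P_{p_t}(\alpha)\le c\le1-c$. Again (4) would hold.

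*Step 4: constraints on pairs.* Put $r(x)=(1-x)/x$. Fix $i\ne j$ and $a,b\in(0,1)$, and write $p^i=x$, $p^j=y$.

Let $D=a$ when $(u^i,u^j)=(0,1)$, $D=b$ when $(u^i,u^j)=(1,0)$, and $D=0$ otherwise. Then
$$F_i=(1-x)yA_i(x,a)-x(1-y)B_i(x,b),$$
$$F_j=x(1-y)A_j(y,b)-(1-x)yB_j(y,a).$$
Here $F_i$ is nondecreasing in $y$, and $F_j$ is nondecreasing in $x$. If both were positive at $(x,y)$, then $\{p^i\ge x,\ p^j\ge y\}$ would be a trap. Therefore
$$r(x)A_i(x,a)>r(y)B_i(x,b)\ \Longrightarrow\ r(y)A_j(y,b)\le r(x)B_j(y,a).\tag{6}$$

Next let $D=a$ when $(u^i,u^j)=(0,0)$, $D=b$ when $(u^i,u^j)=(1,1)$, and $D=0$ otherwise. Now
$$F_i=(1-x)(1-y)A_i(x,a)-xyB_i(x,b)$$
is nonincreasing in $y$, and symmetrically for $F_j$. If $F_i>0>F_j$, then $\{p^i\ge x,\ p^j\le y\}$ would be a trap. Therefore
$$r(x)r(y)A_i(x,a)>B_i(x,b)\ \Longrightarrow\ r(x)r(y)A_j(y,a)\ge B_j(y,b).\tag{7}$$

*Step 5: for each $i$ and $x$, the functions $A_i(x,\cdot)$ and $B_i(x,\cdot)$ are either both identically zero or both positive throughout $(0,1)$.* Suppose that $\theta\in(0,1)$ lies in the closure of $\{a:A_i(x,a)>0\}$ and that $B_i(x,\theta)=0$. Taking $b=\theta$ and $a\to\theta$ in (7) gives
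$$r(y)A_j(y,\theta)\ge B_j(y,\theta)/r(x)\qquad\text{for all }j\ne i\text{ and all }y.$$
Since $N\ge3$, there are distinct $j,l\ne i$. By Step 3, choose $y,z$ with $B_j(y,\theta)>0$, $B_l(z,\theta)>0$ and $r(y),r(z)<1/r(x)$. Then
$$r(y)A_j(y,\theta)>r(z)B_j(y,\theta),\qquad r(z)A_l(z,\theta)>r(y)B_l(z,\theta).$$
This contradicts (6) for the pair $j,l$.

Thus, in $(0,1)$, the closure of $\{A_i(x,\cdot)>0\}$ lies in $\{B_i(x,\cdot)>0\}$. Interchanging labels gives the same statement with $A_i$ and $B_i$ exchanged. The two sets therefore coincide and are both open and closed, which proves the claim.

*Step 6: three automata produce a trap.* By Steps 3 and 5, choose $x_1,x_2,x_3$ such that $A_k:=A_k(x_k,\cdot)$ and $B_k:=B_k(x_k,\cdot)$ are positive on $(0,1)$. Put $r_k=r(x_k)$. With indices in $\{1,2,3\}$, define
$$Q_k=\Big\{a\in(0,1)^3:\ r_kA_k(a_k)\ge\sum_{j\ne k}r_jB_k(a_j)\Big\}.$$
Each $Q_k$ is relatively closed. It is nonempty, as one sees by fixing $a_k$ and taking the other two coordinates small.

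The three sets are pairwise disjoint. Indeed, each sum has two positive terms, so a point of $Q_i\cap Q_j$ would satisfy both $r_iA_i(a_i)>r_jB_i(a_j)$ and $r_jA_j(a_j)>r_iB_j(a_i)$, contrary to (6).

Since $(0,1)^3$ is connected, these sets cannot cover it. Hence some $a$ satisfies
$$r_kA_k(a_k)<\sum_{j\ne k}r_jB_k(a_j),\qquad k=1,2,3.\tag{8}$$

Let $D$ depend on the first three bits as follows, with $\eta>0$ small.

| $u^1u^2u^3$ | 111, 000 | 011 | 101 | 110 | 100, 010, 001 |
|---|---|---|---|---|---|
| $D$ | $0$ | $a_1$ | $a_2$ | $a_3$ | $\eta$ |

Take $K=\{p^k\le x_k,\ k=1,2,3\}$. On the face $p^1=x_1$, write $p^2=y\le x_2$ and $p^3=z\le x_3$. By (5),
$$F_1/x_1=yz\,r_1A_1(a_1)-(1-y)z\,b_2-y(1-z)\,b_3-(1-y)(1-z)B_1(\eta),$$
where $b_j=B_1(a_j)-r_1A_1(\eta)$. For small $\eta$ we have $b_2,b_3>0$ and, by (8), $r_1A_1(a_1)<r_2b_2+r_3b_3$. Since $1-y\ge r_2y$ and $1-z\ge r_3z$, it follows that
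$$F_1/x_1\le-(1-x_2)(1-x_3)B_1(\eta)<0.$$
The other two faces are treated in the same way. The profile vanishes at $(1,\dots,1)\notin K$, so $K$ is a trap. This contradicts Step 1. ∎

**Corollary** (on the search time). *In the setting of Theorem 1, let $\gamma_n\equiv\gamma$ and $\|p_1-\beta\|\le c/4$. With probability at least $1/2$, we have $P_{p_t}(\alpha)\le1-c$ for all $t\le e^{c/\gamma}/12$.*

This is immediate from (4). We now return to the response (2) and to an arbitrary prescribed initial vector.

**Theorem 2.** *Fix $N$, $p_1\in(0,1)^N$ and nonincreasing correction factors $\gamma_n\to0$. A consistent scheme exists if and only if*
$$\sum_n\gamma_n=\infty\quad\text{when }N\le2,\qquad\qquad\limsup_{n\to\infty}\gamma_n\log n>0\quad\text{when }N\ge3.$$
*When the condition holds, all automata can use the same polynomial rule, independent of $p_1$, and for this rule $p_n\to\alpha$ almost surely.*

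*Proof of necessity.* For a string $\beta$, let $f_0=\mathbf 1\{u\ne\beta\}$. Without noise, its response (2) is $f_0(u_n)/2$.

Suppose first that $\sum\gamma_n<\infty$. In one step, neither $p_n^k$ nor $1-p_n^k$ falls below $1-\gamma_n$ times its value. The probabilities thus stay away from 0 and 1, and the loss for $f_0$ does not tend to zero.

Now let $N\ge3$ and $\gamma_n\log n\to0$, and suppose that $T$ is consistent. Take $f,\alpha,\beta,c$ from Theorem 1. We use finitely many noisy observations to bring the team near $\beta$.

In the noise-free run on $f_0$, consistency and the martingale strong law give $n^{-1}\sum_{t\le n}P_{p_t}(\beta)\to1$. By (3), we can therefore choose a time $m$ and actions $\bar u_1,\dots,\bar u_{m-1}$ which, with the observations $\bar y_t=f_0(\bar u_t)$, give
$$\|p_m-\beta\|<c/8,\qquad 2^N\gamma_m<c/8,\qquad 3\sum_{t\ge m}e^{-c/\gamma_t}<1/2.$$
Extend this history by selecting each of the $2^N$ strings once. At each of these selections, choose $\bar y_t$ so that the average $s_t(\bar u_t)$ becomes $f(\bar u_t)$. Put $m'=m+2^N$.

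Run the team on $f$ with the noise $w_t=\pm(\bar y_t-f(\bar u_t))$ for $t<m'$, using independent fair signs, and $w_t=0$ afterwards. This noise satisfies (H1) and (H2). The prescribed history has positive probability. After it, $\|p_{m'}-\beta\|<c/4$, and the response is exact forever.

By Theorem 1, with conditional probability at least $1/4$ we have $P_{p_t}(\alpha)\le1-c$ for all $t\ge m'$. On that event the martingale strong law gives $\liminf\Phi_n\ge c\Delta^*>0$, a contradiction. ∎

*Proof of sufficiency when $\limsup\gamma_n\log n>0$, for any $N$.* By monotonicity, $\sum\gamma_n=\infty$. Fix $b\in(0,1]$ with $2b<\limsup\gamma_n\log n$. All automata use
$$T(x,u,\xi)=v(x)^M(u-x)+\lambda\,v(x)^{2M}\,\xi\Big[\frac{1-2x}{2N}-(u-x)\Big],\tag{9}$$
where $\lambda\in(0,1]$ will depend only on $N$ and $b$. The first term has mean zero and supplies the fluctuations that carry the team out of traps.

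Since $|T|\le2v^M\le v/2$, this is a scheme and Lemma 2 applies. It is invariant under interchanging 0 and 1, so we may assume $\alpha=0$. It suffices to prove $p_n\to0$. Lemma 2 then gives $\mathbf E_n\xi_n\to0$, and hence $\Phi_n\to0$.

Write $x_k=p_n^k$, $v_k=v(x_k)$, $\gamma=\gamma_n$, and $\delta X=X_{n+1}-X_n$. Positive constants $C,c$ depend only on $N$. Positive constants $C_f,c_f$ may also depend on $f$, $b$ and $\lambda$. All may change from line to line. We have
$$\mathbf E_n\delta x_k=\gamma\lambda v_k^{2M}d_k,\qquad d_k=\frac{1-2x_k}{2N}\,\mathbf E_n\xi_n-\mathbf E_n\{\xi_n(u_n^k-x_k)\},\tag{10}$$
and the last expectation has absolute value at most $v_k$.

For a tolerance $\varepsilon>0$, call the time $n$ *good* if
$$\|\bar\xi_n-\Delta\|\le\varepsilon\quad\text{and}\quad\bar\xi_n(0)\le\varepsilon\min_kx_k,$$
and *bad* otherwise. This property is $\mathcal F_{n-1}$-measurable. By Lemma 2, almost surely only finitely many times are bad.

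*Step 1: stability of the optimum.* Let $a_k>0$ be the value of $\Delta$ at the $k$th unit vector. Put
$$z_k=a_kx_k,\qquad Z=\sum_kz_k,\qquad L=\sum_ka_k^{2M}x_k.$$
The $k$th unit vector has probability $x_k+O(Z^2)$, and strings with at least two ones have probability $O(Z^2)$. At a good time, therefore,
$$\mathbf E_n\xi_n=Z+O(\varepsilon Z+Z^2),\qquad\mathbf E_n\{\xi_n(u_n^k-x_k)\}=z_k+O(\varepsilon Z+Z^2),$$
with implied constants depending only on $f$ and $N$. By (10),
$$\mathbf E_n\delta L=\gamma\lambda\Big[\sum_kz_k^{2M}\Big(\frac Z{2N}-z_k\Big)+O\big((\varepsilon+Z)Z^{2M+1}\big)\Big].$$
Chebyshev's sum inequality gives $Z\sum z_k^{2M}\le N\sum z_k^{2M+1}$. So the sum in brackets is at most $-\frac12(Z/N)^{2M+1}$. Since $L$ and $Z$ are comparable, we can fix $\varepsilon\le\Delta^*/2$ and $\rho>0$ such that
$$\mathbf E_n\delta L\le-c_f\gamma L^{2M+1}\quad\text{at good times with }L\le2\rho.\tag{11}$$

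*Step 2: drift away from the optimum.* In Steps 2 and 3, let $n$ be a good time with $L>\rho$, exceeding a sufficiently large deterministic constant. Put
$$h_k=\frac{x_k}{1-x_k},\qquad S=\sum_kh_k^{2M},\qquad R=S^{1/(2M)},\qquad G=\frac R{1+R},\qquad\bar v=v(G).$$
Then $G\ge\max_kx_k>\rho/N$ and $G^{4M}=S\bar v^{2M}$.

The function $\varphi(x)=(x/(1-x))^{2M}$ satisfies
$$\varphi'=2M\varphi/v,\qquad|\varphi''|\le C\varphi'/v,\qquad\varphi v^{2M}=x^{4M}.$$
In one step, $x_k$ and $1-x_k$ change by factors within $1\pm\gamma/2$. Thus $\varphi'$ and $v$ change by bounded factors along the step, and $|\delta\log S|\le C\gamma$. Also $\mathbf E_n(\delta x_k)^2\le C\gamma^2v_k^{2M+1}$. Taylor's formula gives
$$\mathbf E_n\delta S\le2M\gamma\sum_k\frac{x_k^{4M}}{v_k}(\lambda d_k+C\gamma).$$
We bound the $k$th summand in two cases.

- Let $x_k\le3/4$. Since $\mathbf E_n\xi_n\le(N+1)G$, (10) gives $d_k\le2G$. Also $x_k^{4M}/v_k\le4G^{4M-1}$, and $C\gamma\le\lambda G$ for large $n$. The summand is at most $12\lambda G^{4M}$.
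- Let $x_k>3/4$. Then $\mathbf E_n\xi_n\ge3\Delta^*/8$, so $d_k\le v_k-c_f$. For large $n$, the summand is at most $\lambda G^{4M}-c_f/v_k$.

If $S$ is large, some $x_k$ is close to 1. Hence, for a constant $S_0$ depending on $f$ and $\lambda$,
$$\mathbf E_n\delta S\le C\lambda\gamma S\bar v^{2M}\qquad\text{and}\qquad\mathbf E_n\delta S\le-\gamma+C\gamma\mathbf 1\{S\le S_0\}.\tag{12}$$

*Step 3: fluctuations.* Let $\Lambda=\gamma\sum_k\varphi'(x_k)v_k^M(u_n^k-x_k)$. By conditional independence of the actions,
$$\omega^2:=\mathbf E_n\Lambda^2=\gamma^2\sum_k\varphi'(x_k)^2v_k^{2M+1}.$$
Taylor's formula and $2M-1\ge M+\frac12$ give
$$|\delta S-\Lambda|\le C\gamma\sum_k\varphi'(x_k)\big(\lambda v_k^{2M}+\gamma v_k^{2M-1}\big)\le C(\lambda+\gamma)\omega.$$
If $\lambda$ is small in terms of $N$ and $n$ is large, it follows that $\mathbf E_n(\delta S)^2\ge\omega^2/4$. The largest $h_k$ lies in $[R/2,R]$, and for that index $v_k\ge\bar v/2$. Therefore
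$$\mathbf E_n(\delta S)^2\ge c\gamma^2S^2\bar v^{2M-1}.$$

The quantity $G$ is an increasing concave function of $S$. Its derivative is $\bar v/(2MS)$, which changes by a bounded factor along a step. Together with (12), this yields
$$\mathbf E_n\delta G\le C\lambda\gamma\bar v^{2M+1},\qquad\mathbf E_n(\delta G)^2\ge c\gamma^2\bar v^{2M+1},\qquad|\delta G|\le C\gamma.\tag{13}$$
The constants in (13) do not depend on $f$. This is what allows one value of $\lambda$ to serve all functions.

Put $\psi_\kappa(z)=\int_0^ze^{-\kappa s}ds$. For $\kappa=b/\gamma$ we have $|\kappa\,\delta G|\le C$, so $\psi_\kappa(\delta G)\le\delta G-c\kappa(\delta G)^2$. By (13), the conditional mean is at most $(C\lambda-cb)\gamma\bar v^{2M+1}$. Fix $\lambda$, depending only on $N$ and $b$, so small that also $C\lambda-cb\le-\lambda$. For every real $z$, $\psi_\kappa(z)$ is nonincreasing in $\kappa$. Hence
$$\mathbf E_n\psi_\kappa(\delta G)\le-\lambda\gamma_n\bar v^{2M+1}\qquad\text{for all }\kappa\ge b/\gamma_n.\tag{14}$$

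*Step 4: return to the optimum.* Fix a large $m$. Let $\tau$ be the first time $t\ge m$ that is bad or has $L_t\le\rho$. Fix a horizon $n>m$, and put
$$\kappa=b/\gamma_n,\qquad J=e^\kappa\psi_\kappa(G)\in[0,e^\kappa].$$
Then $\delta J=e^{\kappa(1-G)}\psi_\kappa(\delta G)$. For $m\le t<\min(\tau,n)$, (14) gives $\mathbf E_t\delta J\le-\lambda\gamma_t\bar v^{2M+1}$.

When $L>\rho$ and $S\le S_0$, we have $\bar v\ge c_f$. By (12), there is thus a constant $C_f$, independent of $n$, such that $V=S+C_fJ$ satisfies $\mathbf E_t\delta V\le-\gamma_t$ for $m\le t<\min(\tau,n)$. Summing gives
$$(n-m)\gamma_n\,\mathbf P\{\tau\ge n\mid\mathcal F_{m-1}\}\le S_m+C_fe^{b/\gamma_n}.$$
There are infinitely many $n$ with $\gamma_n>2b/\log n$, and for these $e^{b/\gamma_n}\le\sqrt n$. Letting $n\to\infty$ along them shows that $\tau<\infty$ almost surely.

*Step 5: convergence.* If $\tau$ is good, then $L_\tau\le\rho$. From time $\tau$, stop $L$ at the first bad time or when it exceeds $2\rho$. By (11) this is a nonnegative supermartingale, so with conditional probability at least $1/2$ it never exceeds $2\rho$. If it is never stopped, then almost surely it converges and $\sum\gamma_tL_t^{2M+1}<\infty$, which forces $L_t\to0$.

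Let $\mathcal A_j$ be the event that $p_n\to0$ or some time $t\ge j$ is bad. We have shown that $\mathbf P\{\mathcal A_j\mid\mathcal F_{m-1}\}\ge1/2$ for all large $m$. Lévy's zero-one law gives $\mathbf P(\mathcal A_j)=1$ for every $j$. Since only finitely many times are bad, $p_n\to0$ almost surely. ∎

*Proof of sufficiency in the remaining case.* Let $N\le2$, $\sum\gamma_n=\infty$ and $\gamma_n\log n\to0$. We use the following result (Benaïm, 1999, Propositions 4.1 and 4.4, Remark 4.5 and Theorem 5.7).

> Let a bounded sequence satisfy $X_{n+1}=X_n+\gamma_n(H(X_n)+\zeta_n+o(1))$ almost surely, with $H$ bounded and Lipschitz and $\zeta_n$ bounded martingale differences. If $\sum\gamma_n=\infty$ and $\sum e^{-c/\gamma_n}<\infty$ for all $c>0$, then almost surely its set of limit points is compact and invariant, in both time directions, under the flow of $H$.

Take the damped Bush-Mosteller rule
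$$T(x,u,\xi)=v(x)^M\,[u-x+\xi(1-2u)].$$
Again assume $\alpha=0$ by symmetry. By Lemma 2,
$$\delta x_k=\gamma_nv_k^M\big(g_k(x)+\zeta_n^k+o(1)\big),\qquad g_k(x)=\sum_uP_x(u)\Delta(u)(1-2u^k),$$
where the $\zeta_n^k$ are martingale differences bounded by 2. By (3), the limit set $\Omega$ of $p_n$ is invariant under $\dot x_k=v_k^Mg_k(x)$.

We first show that $\Omega\subset[0,1)^N$. We have $g_k\le-\Delta^*$ when $x_k=1$. So there are $x_0<1$ and $\varepsilon>0$ such that $g_k\le-2\varepsilon$ whenever $x_k\ge x_0$. Let $\Theta$ be a primitive of $v^{-M}$. By Taylor's formula,
$$\delta\Theta(x_k)=\gamma_n\big(g_k+\zeta_n^k+o(1)\big).$$
By Lemma 1, (3) and the Borel-Cantelli lemma, $\Theta(x_k)$ rises by less than $\varepsilon$ during every sufficiently late stretch of time spent in $\{x_k\ge x_0\}$. Its increments are bounded, so it is bounded above. Since $\Theta(x)\to\infty$ as $x\to1$, the inclusion follows.

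With $a_k$ and $h_k$ as before, choose a point of $\Omega$ that maximizes $\max_ka_kh_k$. Suppose the maximum is positive and attained, say, at $k=1$. If $N=1$, then $g_1=-a_1x_1<0$. If $N=2$, then
$$g_1=(1-x_1)(1-x_2)\big[a_2h_2-a_1h_1-\Delta(1,1)h_1h_2\big]<0.$$
In both cases the backward trajectory has a larger value of $a_1h_1$, contrary to the invariance of $\Omega$. Hence $\Omega=\{0\}$, and $\Phi_n\to0$ as before. ∎

**Remark.** Theorem 1 needs the rule to be continuous, time-invariant and chosen without knowledge of $\Delta^*$. Under the exact response, the rule $[1-\xi/\varepsilon]_+(u-x)$ with $0<\varepsilon\le\Delta^*$ moves only when $\alpha$ is selected, and then multiplies every error probability by $1-\gamma_n$. The probability of selecting $\alpha$ never decreases, so this rule converges whenever $\sum\gamma_n=\infty$. The same argument applies eventually to a time-varying threshold $\varepsilon_n\downarrow0$, and it applies to the discontinuous rule $\mathbf 1\{\xi=0\}(u-x)$.

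## 5. NUMERICAL EXAMPLE

The traps can be computed by hand for the natural modifications of the Bush-Mosteller scheme. Let $N=3$, and let all automata use
$$T=(1-q)(u-x)+\mu q\,(1-u-x).$$
Here $\mu\in[0,1]$ is a penalty ratio, and $q=q(x,\xi)\in[0,1]$ is any continuous transformation of the response that vanishes exactly when $\xi=0$. Then $A_k=q\,[x+\mu(1-x)]$ and $B_k=q\,[1-x+\mu x]$.

For $\mu<1$, take $D=\frac12\mathbf 1\{u^1\ne u^2\}$. At $p^1=p^2=3/4$,
$$F_1=F_2=\tfrac3{32}(1-\mu)\,q(\tfrac34,\tfrac12)>0.$$
So $\{p^1,p^2\ge3/4\}$ is a trap.

For $\mu=1$, take $f=\mathbf 1\{u\ne(1,1,1)\}$ without noise. The response (2) is exact from the start, and
$$F_k=q(p^k,\tfrac12)\,(1-2p^k+p^1p^2p^3).$$
The last factor is at most $-5/64$ on the face $p^k=3/4$ of $[0,3/4]^3$. This cube is a trap.

The original scheme has $\mu=1$ and $q=\xi$. For it, Step 1 of the proof of Theorem 1 applies with $\varepsilon=0.016$ and $c=1.28\cdot10^{-4}$. Take the uniform start and $\gamma_n=1/(6(n+20000))$, which meet the hypotheses of Najim *et al.* (2002). The probability of ever leaving the cube is at most
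$$3\sum_{n\ge1}e^{-6c(n+20000)}\le\frac{e^{-15.36}}{2c}<10^{-3}.$$
Thus $\liminf\Phi_n\ge\frac12\big(1-\frac{27}{64}\big)=\frac{37}{128}$ with probability above $0.999$.

## 6. CONCLUSIONS

A response that identifies the global optimum allows one or two continuous memoryless binary automata to find it with any decreasing, vanishing, nonsummable correction factors. For three or more automata, a consistent scheme exists exactly when the factors are not $o(1/\log n)$. Keeping steps of order $1/n$ therefore requires leaving this setting, for example through memory, a time-varying or discontinuous rule, or prior knowledge of the optimality gap. The best convergence rate at the logarithmic threshold has not been determined here.
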